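# Order Matters in Multiple Instance Learning: Consecutive Positives and the Transversal Number

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance learning (MIL) on sequential data, a positive bag of $T$ instances is often modeled as containing exactly $k$ consecutive positives. We ask what this structure is worth computationally when nothing else is assumed: the instance classifier is a halfspace in $\mathbb R^d$, and the bag distribution is arbitrary. Bag labels can then be learned by one linear program in $d^{\lfloor T/k\rfloor}$ variables. If the same $k$ positives may lie anywhere in the bag, statistical query (SQ) learning has complexity $d^{\Omega(T-k+1)}$. The same bound holds for consecutive positives if the learner ignores the order of the instances. For odd $k\le T/2$, the complexity is therefore $d^{\Theta(T/k)}$ with order and $d^{\Theta(T)}$ without it. The lower bounds follow from our main theorem: for *every* family of allowed positive patterns, the SQ exponent is at least an absolute constant times the transversal number of the family. The known bound for intersections of halfspaces gives only its matching number. The proof rests on an $L^1$ Remez-type inequality for polynomials whose degree is linear in the number of variables.

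## 1 Introduction

**Consecutive positives**: Dennis, Pabbaraju, Simhadri and Jain [10] classify a time series by cutting it into windows and treating the windows as a bag. An event such as a spoken keyword makes a short run of adjacent windows positive. Their MI-RNN algorithm alternates between fitting a classifier and selecting the best $k$ consecutive instances of each bag. They analyze a linear version in which positive bags have exactly $k$ consecutive positives and negative bags have none.

**The question**: That analysis also assumes well-separated class means, independent sub-Gaussian noise in negative bags, and bounded noise in positive bags. So it does not isolate the role of consecutiveness. Does the pattern of positives make learning easier *by itself*? If so, is that because the positives are many, or because they are adjacent?

The first explanation is plausible. A random instance of a positive bag is positive with probability $k/T$ wherever the positives lie, so one might expect the difficulty to depend only on $T/k$.

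**Our results**: We show that this expectation is right for consecutive positives and wrong otherwise. Let $\mathcal P$ be the family of sets that may occur as the positives of a positive bag. Its *transversal number* $\tau(\mathcal P)$ is the least size of a set of positions meeting every member.

Our main result, Theorem 3.2, is an SQ lower bound of $d^{\Omega(\tau(\mathcal P))}$ for every $\mathcal P$. It is complemented by a simple upper bound, Theorem 3.1: if some $\sigma$ positions meet every member an *odd* number of times, then time $d^{O(\sigma)}$ suffices.

| Positives in a positive bag | Learner | Lower bound | Upper bound |
|---|---|---|---|
| $k$ consecutive | any SQ | $d^{\Omega(T/k)}$ | $d^{O(T/k)}$ |
| $k$ anywhere | any SQ | $d^{\Omega(T-k+1)}$ | $d^{O(T)}$ for odd $k$ |
| $k$ consecutive | order-blind SQ | $d^{\Omega(T-k+1)}$ | $d^{O(T)}$ for odd $k$ |

Table 1: Distribution-free complexity for fixed $T,k$ and large $d$. The constants in the exponents are absolute.

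For example, let $T=3k$. A linear program in $d^3$ variables solves the consecutive problem for every $k$, while the exponent for order-blind learners grows linearly in $k$.

### 1.1 Related Work

**MIL theory**: With independent instances, MIL reduces to learning with one-sided noise [3]. For arbitrary bags, Sabato and Tishby [21] bound the VC dimension by $O(d\log 2T)$, so all problems in Table 1 are statistically easy. Efficient algorithms for dependent instances use a one-sided agnostic learner or a margin [21], other instance classes and bag rules [15], or the generative model of [10]. The practical value of time-aware pooling is argued in [7]. We know of no earlier computational separation between ordered and unordered bags.

**Intersections of halfspaces**: Tiegel [23] proved a $d^{\Omega(r)}$ SQ lower bound for intersections of $r$ halfspaces. See [20] for a Boolean version and [9] for conditional hardness. In MIL terms, Tiegel's positive bags have exactly one positive instance. Copying instances then gives an exponent proportional to the *matching number* of $\mathcal P$, the largest number of pairwise disjoint patterns.

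This already yields the lower bound in the first row of Table 1. For the other rows it yields only $d^{\Omega(T/k)}$, which we improve to $d^{\Omega(T-k+1)}$. Hardness results for noisy halfspaces [8, 11] allow a single halfspace to be nearly correct, but do not enforce a prescribed pattern on every bag.

**Techniques**: Multiplying linear forms to represent a parity of halfspaces is classical [4, 17], and Saket [22] used it for label proportions on pairs. Theorem 3.1 applies this device to a suitable set of positions.

The lower bound uses the hidden-subspace framework and the duality approach to moment matching of [13, 12]. Our way of combining blocks resembles dual block composition [6]. Chebyshev extrapolation in a noise parameter is also a known device; see [14]. The new ingredients are the inequality of Theorem A.7 and its use to realize arbitrary patterns in Theorem A.6.

## 2 Problem Formulation and Notation

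A bag is a sequence $Z=[Z_1,\dots,Z_T]$ of instances $Z_j\in\mathbb Z^d$, where $d\ge2$ and each entry has at most $b$ bits. Its label is $y\in\{-1,1\}$. We write $[T]=\{1,\dots,T\}$. A *pattern family* $\mathcal P$ is a nonempty family of nonempty subsets of $[T]$.

A distribution of $(Z,y)$ is *$\mathcal P$-realizable* if there is $w\in\mathbb R^d$ such that, almost surely, every $\langle w,Z_j\rangle$ is nonzero and
$$
\{j:\langle w,Z_j\rangle>0\}\ \begin{cases}\text{belongs to }\mathcal P,& y=+1,\\ \text{is empty},& y=-1.\end{cases}
$$
A bias can be absorbed into a constant coordinate. Instances may depend on each other arbitrarily, so this is the non-homogeneous setting discussed in [10]. The learner knows $\mathcal P$ and must output a function $f$, of any form, with small error $\Pr[f(Z)\ne y]$.

A set $S\subseteq[T]$ is a *transversal* if it meets every $P\in\mathcal P$. It is an *odd transversal* if every $|S\cap P|$ is odd. Two families are of particular interest:

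- $\mathcal C_{T,k}$ consists of the intervals of length $k$ in $[T]$. Each contains exactly one multiple of $k$, and $\lfloor T/k\rfloor$ of them are pairwise disjoint. So $\tau(\mathcal C_{T,k})=\lfloor T/k\rfloor$, and the multiples of $k$ form an odd transversal of this size.
- $\mathcal A_{T,k}$ consists of all $k$-element subsets of $[T]$. Here $\tau(\mathcal A_{T,k})=T-k+1$. If $k$ is odd, $[T]$ is an odd transversal.

An *SQ learner with tolerance $\xi$* [16] adaptively submits functions $\psi(Z,y)\in[-1,1]$ and receives $\mathbb E\psi$ up to an adversarial error of at most $\xi$. It is *order-blind* if its queries and its output are invariant under permutations of the instances within a bag. By SQ complexity we mean the larger of $1/\xi$ and the number of queries, for error $1/4$ and entries of absolute value at most $d^2$.

## 3 Method

We first give the algorithm and then the lower bound. Section 3.3 combines them.

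### 3.1 Learning from an Odd Transversal

Algorithm 1 makes no attempt to locate the positives. For consecutive positives it reads only every $k$-th instance.

> **Algorithm 1** Odd-transversal MIL
>
> **Require:** Labeled bags $(Z^{(i)},y_i)$ and an odd transversal $S$ of $\mathcal P$
> 1. Define $\Psi(Z)=\bigotimes_{j\in S}Z_j$.
> 2. Find $W$ with $y_i\langle W,\Psi(Z^{(i)})\rangle\ge1$ for all $i$ by linear programming.
> 3. **return** $f(Z)=\operatorname{sign}\langle W,\Psi(Z)\rangle$.

**Theorem 3.1.** *Let $S$ be an odd transversal of $\mathcal P$ of size $\sigma$. Given $O\big((d^{\sigma}\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ bags from any $\mathcal P$-realizable distribution, Algorithm 1 has error at most $\epsilon$ with probability at least $1-\delta$. Its running time is polynomial in the input size and $d^\sigma$. There is also an SQ learner whose number of queries and inverse tolerance are $\operatorname{poly}(d^\sigma,b,1/\epsilon)$.*

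*Proof.* Put $W^*=-(-w)^{\otimes\sigma}$. Then
$$\langle W^*,\Psi(Z)\rangle=-\prod_{j\in S}\big(-\langle w,Z_j\rangle\big).$$
The product has no negative factor on a negative bag, and an odd number of them on a positive bag. Hence $y\langle W^*,\Psi(Z)\rangle>0$ almost surely, and a multiple of $W^*$ is feasible.

The sample bound is the VC bound for consistent learning of halfspaces in dimension $d^\sigma$ [5]. Halfspaces on $b'$-bit points in dimension $N$ are SQ learnable with complexity $\operatorname{poly}(N,b',1/\epsilon)$ [2]. Applying this to $\Psi(Z)$, with $b'=\sigma b$, gives the last claim. $\square$

### 3.2 A Lower Bound for Every Pattern Family

**Theorem 3.2.** *There is an absolute constant $\alpha>0$ with the following property. For every $T$ and every pattern family $\mathcal P$ on $[T]$, with $\tau=\tau(\mathcal P)$, there are $\beta>0$ and $d_0$ such that the following holds for all $d\ge d_0$.*

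*Suppose that an SQ learner with tolerance $d^{-\alpha\tau}$ achieves error at most $\frac12-d^{-\alpha\tau}$, with probability at least $\frac12$, on every $\mathcal P$-realizable distribution with entries in $[-d^2,d^2]$. Then it makes more than $2^{d^\beta}$ queries.*

The proof is in Appendix A. We describe its idea here.

We hide $T$ blocks of $c$ coordinates in a high-dimensional vector. Instance $j$ is positive when the product of the coordinates in block $j$ is nearly zero. This test is a halfspace in features of degree $2c$.

We then construct a distribution that matches $\Omega(c\tau)$ Gaussian moments and under which *fewer than $\tau$* blocks lack a zero coordinate. Those blocks cannot form a transversal, so some pattern in $\mathcal P$ avoids them. A tiny perturbation switches off every instance outside that pattern, and a reweighting restores the moments. The SQ exponent is proportional to the number of matched moments divided by the feature degree, which is $\Omega(\tau)$.

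The main difficulty is to show that a polynomial needs degree $\Omega(c)$ to concentrate its $L^1$ mass away from the coordinate hyperplanes of a block. Under our reference measure, avoiding them has probability $\exp(-O(\sqrt c))$. Hypercontractivity alone therefore reaches only degree $O(\sqrt c)$. We reach degree $\Omega(c)$ by an induction over shrinking neighborhoods of zero.

### 3.3 The Value of Order

**Corollary 3.3.** *Fix $1\le k\le T$ and let $d$ be sufficiently large.*

*(a) The SQ complexity of $\mathcal C_{T,k}$ is $d^{\Theta(T/k)}$.*

*(b) The SQ complexity of $\mathcal A_{T,k}$ is $d^{\Omega(T-k+1)}$.*

*(c) The order-blind SQ complexity of $\mathcal C_{T,k}$ is $d^{\Omega(T-k+1)}$.*

*For odd $k\le T/2$, the complexities in (b) and (c) are $d^{\Theta(T)}$.*

*Proof.* Parts (a) and (b), and the upper bound for (b), follow from the two theorems and the transversals in Section 2.

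For (c), take any $\mathcal A_{T,k}$-realizable distribution and reorder each positive bag so that its positives are adjacent. The result is $\mathcal C_{T,k}$-realizable. Invariant queries keep their expectations and invariant hypotheses keep their errors. So an order-blind learner for $\mathcal C_{T,k}$ also learns $\mathcal A_{T,k}$, and (b) applies.

For the upper bound in (c), take $S=[T]$ and sum $\Psi(Z)$ over all orderings of the bag. This feature map is invariant. Since $W^*$ is a symmetric tensor, it still separates the two classes. $\square$

**Remark 1**: A high fraction of positives does not substitute for adjacency. With $k=T-\lceil\sqrt T\rceil$, almost every instance of a positive bag is positive, yet the exponent in (b) is $\Omega(\sqrt T)$. The bound also holds if the learner is told the number of positives in each bag, since the label determines that number.

**Remark 2**: Theorem 3.1 covers overlapping sliding windows, as it places no condition on the joint law of the instances. Theorem 3.2 also holds for windows of any width $\omega$ over $d$-dimensional time steps. To see this, use the hard bag as the first $T$ time steps, append $\omega-1$ zero steps, and let the classifier read only the first step of each window. We do not claim part (c) for overlapping windows, whose contents can reveal their order.

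**Remark 3**: The run length may vary in Theorem 3.1. If all allowed lengths are odd multiples of $g$, the multiples of $g$ form an odd transversal. Arbitrary lengths lead to an open problem, since $T=2$ with lengths $1$ and $2$ contains the learning of intersections of two halfspaces. The best running time we know of for that problem is $2^{O(\sqrt d)}$ [18], improving on [1].

## 4 Conclusion

Exactly $k$ consecutive positives make distribution-free MIL of halfspaces solvable in polynomial time whenever $T/k$ is bounded. For SQ learners the gain comes from adjacency: without it, any odd number of positives up to $T/2$ leaves the exponent at $\Theta(T)$, as for a single positive.

Our guarantees concern bag labels in the realizable setting. Unlike the theorem of [10], they do not locate the positives. The lower bound is for SQ learners, with $T$ fixed and $d$ large. It remains open to determine the exponent for families whose odd transversals are absent or much larger than $\tau$.

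# A Proof of Theorem 3.2

## A.1 Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. Powers of measures denote product measures, degree means total degree, and logarithms are natural.

**Definition A.1.** *A probability measure on $\mathbb R^\ell$ is $D$-matching if it has the same moments of degree at most $D$ as $\gamma^\ell$.*

We use the Hahn–Banach theorem in the following form. A linear functional of norm at most $C$ on a subspace of $L^1(\mu)$, for a finite measure $\mu$, is integration against a function bounded by $C$.

The next three lemmas are standard, and we include short proofs.

**Lemma A.2.** *If $\mu$ is a $4q$-matching measure on $\mathbb R$ and $s$ is a polynomial of degree at most $q$ on $\mathbb R^c$, then $\|s\|_{L^2(\mu^c)}\le3^q\|s\|_{L^1(\mu^c)}$.*

*Proof.* Gaussian hypercontractivity states that $\|s\|_4\le3^{q/2}\|s\|_2$ under $\gamma^c$ [19]. Both norms are unchanged under $\mu^c$. Combine this with Hölder's inequality $\|s\|_2\le\|s\|_1^{1/3}\|s\|_4^{2/3}$. $\square$

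**Lemma A.3** (see [12]). *Let $a\in L^2(\gamma^\ell)$ be orthogonal to all polynomials of degree at most $D$. Let $V,V'\in\mathbb R^{\ell\times n}$ have orthonormal rows. Then*
$$\big|\mathbb E_{x\sim\gamma^n}\,a(Vx)a(V'x)\big|\le\|VV'^{\top}\|_{\rm op}^{D+1}\|a\|_2^2 .$$

*Proof.* Rotate $Vx$ and $V'x$ so that their cross-covariance is diagonal, with the singular values $\lambda_i$ of $VV'^\top$ as entries. Let $\hat a,\hat a'$ be the Hermite coefficients of the two rotated copies of $a$. The expectation equals $\sum_{|\mathbf i|>D}\hat a(\mathbf i)\hat a'(\mathbf i)\lambda^{\mathbf i}$. Apply Cauchy–Schwarz. $\square$

**Lemma A.4.** *If $f$ is a univariate polynomial of degree at most $J$, where $J\ge1$, then for all $a\ge0$,*
$$|f^{(a)}(0)|\le3(3J)^{(a+1)/2}\|f\|_{L^1(\gamma)}.$$

*Proof.* Put $G(x)=e^{-x^2/2}$ and use Lebesgue norms. The Hermite polynomials $H_i$ orthogonal for the weight $G^2$ satisfy $H_i'=2iH_{i-1}$ and $\|H_iG\|_2^2=2^ii!\sqrt\pi$. Also, $H_iG$ is an eigenfunction of $-\partial^2+x^2$ with eigenvalue $2i+1$. Expanding $f$ in this basis gives
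$$\|f'G\|_2\le\sqrt{2J}\,\|fG\|_2,\qquad\|(fG)'\|_2\le\sqrt{3J}\,\|fG\|_2 .$$
The inequality $\|F\|_\infty^2\le\|F\|_2\|F'\|_2$ now gives $\|fG\|_\infty\le(3J)^{1/4}\|fG\|_2$. Together with $\|F\|_2^2\le\|F\|_1\|F\|_\infty$, this gives $\|fG\|_2\le(3J)^{1/4}\|fG\|_1$. Hence
$$|f^{(a)}(0)|\le(3J)^{1/4}\|f^{(a)}G\|_2\le(3J)^{(a+1)/2}\|fG\|_1 .$$
Finally, $\|fG\|_1=\sqrt{2\pi}\,\|f\|_{L^1(\gamma)}$. $\square$

Our reference measure imitates the Gaussian but has an atom at zero.

**Lemma A.5.** *For every integer $M\ge1$ there is a symmetric $M$-matching measure $\mu=\eta\delta_0+g\gamma$ on $\mathbb R$, with $\eta=1/(11\sqrt M)$ and $\frac12\le g\le\frac32$.*

*Proof.* By Lemma A.4 and Hahn–Banach, there is $\psi$ with $|\psi|\le3\sqrt{3M}$ and $f(0)=\int f\psi\,d\gamma$ whenever $\deg f\le M$. The even part of $\psi$ has the same properties, so we may assume that $\psi$ is even. Take $g=1-\eta\psi$. $\square$

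## A.2 Main Proof

Write $z\in\mathbb R^{cT}$ as $T$ blocks $z_1,\dots,z_T\in\mathbb R^c$, and put
$$\Pi_j(z)=\prod_{i=1}^cz_{j,i}^2 .$$
We first derive Theorem 3.2 from the moment-matching construction in Theorem A.6. That construction uses Theorem A.7, which is proved last and supplies an absolute constant $\varepsilon_0\in(0,1)$.

*Proof of Theorem 3.2.* Take $c,D,\theta,A_+,A_-$ from Theorem A.6 and put $\ell=cT$. None of these depends on $d$. Let $n$ be the largest integer with $T(n+1)^{2c}\le d$. We assume throughout that $d$ is large. In particular, $d\le n^{3c}$. Set
$$\xi=n^{-D/8},\qquad\alpha=\varepsilon_0/96,\qquad\beta=1/(12c).$$
Since $D\ge\varepsilon_0c\tau/4$, we have $\xi\le d^{-\alpha\tau}$.

**Hard distributions.** Let $V\in\mathbb R^{\ell\times n}$ have orthonormal rows. Define a law $Q_V$ of $(x,y)$ as follows. The label $y$ is uniform. Given $y$, the vector $Vx$ has law $A_y$, and the component of $x$ in $\ker V$ is an independent standard Gaussian.

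Let $Q_V'$ be $Q_V$ conditioned on $\|x\|_\infty\le n$. As $A_\pm$ have compact support, the Gaussian tail bound shows that this conditioning changes the expectation of any query by at most $\xi/2$.

Let $\phi(x)$ list the monomials of degree at most $2c$ in $x$. There are at most $(n+1)^{2c}$ of them. Define a bag $Z(x)$ by
$$Z_j(x)=e_j\otimes\big\lfloor n^{c+1}\phi(x)\big\rfloor,\qquad j\in[T],$$
where $e_j\in\mathbb R^T$ is a standard basis vector, and pad with zeros to dimension $d$. This map does not depend on $V$. Under $Q_V'$ all entries are at most $n^{3c+1}\le d^2$ in absolute value.

Define $w_j$ by $\langle w_j,\phi(x)\rangle=2\theta-\Pi_j(Vx)$, and let $w=\sum_je_j\otimes w_j$. Each row of $V$ has $\ell_1$ norm at most $\sqrt n$, so $\|w_j\|_1\le2\theta+n^c$. Therefore
$$\big|\langle w,Z_j(x)\rangle-n^{c+1}(2\theta-\Pi_j(Vx))\big|\le2\theta+n^c<\theta n^{c+1}.$$
By Theorem A.6, $|2\theta-\Pi_j(Vx)|\ge\theta$ almost surely. So $\langle w,Z_j\rangle$ is nonzero, and it is positive exactly when $\Pi_j(Vx)\le\theta$. Hence the law of $(Z(x),y)$ under $Q_V'$ is $\mathcal P$-realizable.

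**A query detects few subspaces.** Let $Q_0$ be the law in which $x\sim\gamma^n$ and $y$ is an independent uniform sign. The density of $Q_V$ with respect to $Q_0$ is $1+g_V$, where $g_V(x,y)=a_y(Vx)$ and $a_y=dA_y/d\gamma^\ell-1$. Each $a_y$ is bounded and orthogonal to polynomials of degree at most $D$. Put $\chi=\max_y\|a_y\|_2^2$.

For independent uniformly random $V,V'$, each entry of $VV'^\top$ exceeds $n^{-1/4}/\ell$ in absolute value with probability at most $2\exp(-\sqrt n/(2\ell^2))$. By a union bound, there is a family $\mathcal V$ of at least $2^{n^{1/3}}$ matrices with $\|VV'^\top\|_{\rm op}\le n^{-1/4}$ for all distinct members. For such pairs, Lemma A.3 gives
$$|\langle g_V,g_{V'}\rangle_{Q_0}|\le\chi n^{-(D+1)/4}\le\xi^2/8 .$$

Regard a query $\psi$ as a function of $(x,y)$. Suppose that $|\langle\psi,g_V\rangle_{Q_0}|>\xi/2$ for $N$ members of $\mathcal V$. Summing over them with suitable signs and using Cauchy–Schwarz gives
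$$N^2\xi^2/4\le\Big\|\sum\pm g_V\Big\|_2^2\le N\chi+N^2\xi^2/8 .$$
Thus $N\le8\chi/\xi^2$. For every other $V\in\mathcal V$, the expectations of $\psi$ under $Q_V'$ and $Q_0$ differ by at most $\xi$.

**The adversary.** Let the oracle return the $Q_0$-expectation whenever that is a valid answer, and the true expectation otherwise. Suppose that the learner makes at most $2^{d^\beta}\le2^{n^{1/4}}$ queries. Fix its random bits, run it on the $Q_0$-answers, and let $f$ be its output. Count $yf(Z(x))$, whose $Q_0$-expectation is zero, as one more query.

For all but $(2^{n^{1/4}}+1)\,8\chi/\xi^2$ members of $\mathcal V$, the learner follows this same run on $Q_V'$, and $f$ has error at least $\frac12-\frac\xi2>\frac12-d^{-\alpha\tau}$. The exceptional members form an $o(1)$ fraction of $\mathcal V$. Averaging over the random bits gives a $V$ on which the success probability is below $\frac12$. $\square$

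**Theorem A.6.** *For every pattern family $\mathcal P$ on $[T]$ with transversal number $\tau$, there are integers $c\ge1$ and $D\ge\varepsilon_0c\tau/4$, a number $\theta>0$, and $D$-matching measures $A_+,A_-$ on $\mathbb R^{cT}$ with bounded, compactly supported densities, such that:*

*(a) on the support of $A_-$, every $\Pi_j$ is at least $3\theta$;*

*(b) at each point of the support of $A_+$, there is $P\in\mathcal P$ with $\Pi_j\le\theta$ for $j\in P$ and $\Pi_j\ge3\theta$ for $j\notin P$.*

*Proof.* Put $\zeta=1/(10T)$. Let $\mu$ be the measure of Lemma A.5 with $M=4Tc$, so that $\eta=1/(22\sqrt{Tc})$. With $m_*$ as in Theorem A.7, choose $c$ so large that
$$\varepsilon_0c\ge4,\qquad\eta\le m_*,\qquad\exp(-c\eta^{11/10}/2)\le\zeta/2 .$$
This is possible because $c\eta^{11/10}$ grows like $c^{9/20}$. Put $q=\lfloor\varepsilon_0c\rfloor$ and $D=\lfloor\tau q/2\rfloor$. Then $D\ge\tau(\varepsilon_0c-2)/2\ge\varepsilon_0c\tau/4$.

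**One block.** Let $X\subset\mathbb R^c$ be the set of points with a zero coordinate. By Theorem A.7, every polynomial $s$ of degree at most $q$ that is even in each variable satisfies
$$\Big|\int_{\mathbb R^c\setminus X}s\,d\mu^c\Big|\le\frac{\zeta/2}{1-\zeta/2}\int_X|s|\,d\mu^c\le\zeta\int_X|s|\,d\mu^c .$$
So the integral on the left is a well-defined functional of $s|_X\in L^1(X,\mu^c)$, of norm at most $\zeta$. Hahn–Banach gives a function $R$, orthogonal in $L^2(\mu^c)$ to all these $s$, with
$$R=1\ \text{ off }X,\qquad|R|\le\zeta\ \text{ on }X .$$
Average $R$ over all sign changes of the coordinates. This preserves the stated properties and makes $R$ orthogonal to every monomial with an odd exponent. Thus $R$ is orthogonal to *all* polynomials of degree at most $q$.

**Combining the blocks.** For $S\subseteq[T]$ define
$$R_S(z)=\prod_{j\in S}R(z_j)\prod_{j\notin S}(1-R(z_j)),\qquad F=\sum_{|S|<\tau}R_S=1-\sum_{|S|\ge\tau}R_S .$$
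Let $B(z)=\{j:z_j\notin X\}$. Then $R_S(z)=0$ unless $S\supseteq B(z)$. In particular, $F(z)=0$ when $|B(z)|\ge\tau$.

When $|B(z)|<\tau$, every nonzero term with $|S|\ge\tau$ has $S\supsetneq B(z)$. With $T'=T-|B(z)|$, this gives
$$|1-F(z)|\le\sum_{i=1}^{T'}\binom{T'}{i}\zeta^i(1+\zeta)^{T'-i}\le(1+2\zeta)^T-1<1 .$$
So $F\ge0$ everywhere.

If $|S|\ge\tau$, a monomial of degree at most $\tau q$ has degree at most $q$ in some block $j\in S$. Integrating over that block shows that the monomial is orthogonal to $R_S$ under $\mu^{cT}$. Since $2D\le\tau q\le M$, it follows that $\nu=F\mu^{cT}$ is a $2D$-matching probability measure. It gives full mass to $\Omega=\{z:|B(z)|<\tau\}$.

**Room to perturb.** Let $v(z)$ list the nonconstant monomials of degree at most $D$, and let $\bar v$ be its Gaussian mean. We claim that $\bar v$ is in the interior of the convex hull of $v(\Omega)$.

Otherwise there is $a\ne0$ such that the nonzero polynomial $s=\langle a,v-\bar v\rangle$ is nonnegative on $\Omega$. Since $\int s\,d\nu=0$, it vanishes $\nu$-almost everywhere. Then $\int s^2d\gamma^{cT}=\int s^2d\nu=0$, which is impossible.

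Take a small simplex around $\bar v$ and write each vertex as a finite convex combination of points of $v(\Omega)$. This yields finitely many points $z^i\in\Omega$ such that $\bar v$ is interior to the convex hull of the $v(z^i)$. Equivalently,
$$\min_{\|a\|=1}\max_i\,\langle a,v(z^i)-\bar v\rangle>0. \tag{A.2.1}$$
This condition survives small changes of the vectors $v(z^i)$.

**Imposing the patterns.** The set $B(z^i)$ is too small to be a transversal, so some $P_i\in\mathcal P$ is disjoint from it. Every block of $z^i$ indexed by $P_i$ has a zero coordinate. In all other blocks, replace each zero coordinate by a nonzero number small enough to preserve (A.2.1). Now $\Pi_j(z^i)=0$ exactly when $j\in P_i$.

For the negative class, apply the convex hull argument to $\gamma^{cT}$ and the set of points with no zero coordinate. It gives a second finite set satisfying (A.2.1), on which every $\Pi_j$ is positive.

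Let $4\theta$ be the least nonzero value of any $\Pi_j$ on the two finite sets. Replace each point by the uniform measure on a ball around it. For a small enough radius, the inequalities in (a) and (b) hold on the closed balls, and (A.2.1) holds for the averages of $v$ over the balls. So in each of the two collections, some mixture of these uniform measures has moment vector exactly $\bar v$. These mixtures are $A_+$ and $A_-$. $\square$

**Theorem A.7.** *There are absolute constants $\varepsilon_0,m_*\in(0,1)$ with the following property. Let $\mu$ be the measure of Lemma A.5, with $M\ge4c$ and $\eta\le m_*$. If $s$ is a polynomial on $\mathbb R^c$ of degree at most $\varepsilon_0c$ that is even in each variable, then*
$$\int_{\{x_1x_2\cdots x_c\ne0\}}|s|\,d\mu^c\le\exp\big(-c\eta^{11/10}/2\big)\int|s|\,d\mu^c .$$

*Proof.* Let $E(h)=h\,(10^5+\log(4/h))$, which is increasing on $(0,1]$. Fix $m_*>0$ so small that
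$$m_*^{1/10}\le\frac18,\qquad\sum_{i\ge1}E\big(2^{-i/10}m_*^{1/10}\big)\le\frac14, \tag{A.2.2}$$
and put $\varepsilon_0=\frac1{10}(m_*/2)^{11/10}$. We may assume that $\pi=|s|\mu^c$ is a probability measure.

Let $m_t=2^t\eta$ for $0\le t\le L$, where $L$ is the last index with $m_L\le m_*$. Choose intervals $I_t=[-\rho_t,\rho_t]$ with $\mu(I_t)=m_t$, so that $I_0=\{0\}$. The continuous part of $\mu$ has Lebesgue density at least $1/10$ on $[-1,1]$. Hence $\rho_t\le5m_t$. Define
$$h_t=m_t^{1/10},\qquad N_t(x)=\#\{i:x_i\in I_t\},\qquad\Phi_t=-\frac{\log\mathbb E_\pi e^{-h_tN_t}}{c\,h_tm_t}.$$
Since $\pi(N_0=0)\le\mathbb E_\pi e^{-h_0N_0}=\exp(-c\eta^{11/10}\Phi_0)$, it suffices to prove that $\Phi_0\ge\frac12$. We show that
$$\Phi_L\ge\tfrac34,\qquad\min(\Phi_t,1)\ge\min(\Phi_{t+1},1)-E(h_t)\quad(0\le t<L). \tag{A.2.3}$$
As $h_t\le2^{-(L-t)/10}m_*^{1/10}$, the theorem then follows from (A.2.2).

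**The widest interval.** Write $m=m_L$ and $h=h_L$. By Cauchy–Schwarz and Lemma A.2,
$$\mathbb E_\pi e^{-hN_L}\le3^{\varepsilon_0c}\big(1-m(1-e^{-2h})\big)^{c/2}\le3^{\varepsilon_0c}e^{-cmh(1-h)} .$$
Since $mh\ge(m_*/2)^{11/10}=10\varepsilon_0$, we get $\Phi_L\ge1-\frac18-\frac{\log3}{10}\ge\frac34$.

**A smoothing operator.** Fix $t<L$. Write $m=m_t$, $h=h_t$, $I=I_t$, $I'=I_{t+1}$ and $\rho=\rho_{t+1}\le10m$. Put $J=\lfloor m^{-6/5}\rfloor\ge1$. By (A.2.2), $\rho\sqrt{3J}\le10\sqrt3\,m^{2/5}\le1$.

We construct an operator that nearly averages over $I'$, yet fixes even polynomials of degree at most $J$. Since $\gamma\le2\mu$, Lemma A.4 and Hahn–Banach give functions $\psi_a$ such that
$$f^{(a)}(0)=\int f\psi_a\,d\mu\quad(\deg f\le J),\qquad|\psi_a|\le6(3J)^{(a+1)/2}.$$
Let $\operatorname{av}(f)=\frac1{2m}\int_{I'}f\,d\mu$, and let $v_a$ be this average for the function $x^a$. Define
$$K(x,y)=\sum_{\substack{2\le a\le J\\a\text{ even}}}\frac{x^a-v_a}{a!}\,\psi_a(y),\qquad
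Uf(x)=\begin{cases}\operatorname{av}(f)+\int K(x,y)f(y)\,d\mu(y),&x\in I',\\ f(x),&x\notin I'.\end{cases}$$
If $f$ is an even polynomial of degree at most $J$, Taylor's formula shows that the integral equals $f(x)-\operatorname{av}(f)$. So $Uf=f$.

For $x\in I'$ and even $a$ we have $|x^a-v_a|\le\rho^a$. Using $\rho\sqrt{3J}\le1$ and $\sum_{a\ge2}1/a!<1$, we obtain
$$\mu(I')\sup_{x\in I',\,y}|K(x,y)|\le2m\cdot6(3J)^{3/2}\rho^2\le10^4m^{6/5}=10^4mh^2=:\kappa .$$

**A weighted bound.** For $u\in[0,1]$ put $U_u=(1-u)\,\mathrm{Id}+uU$. Let $\bar U_u$ be the positive operator obtained by replacing $K$ with $|K|$, so that $|U_uf|\le\bar U_u|f|$.

The weight $e^{-h\mathbf 1_I}$ is at most $1$, and its average over $I'$ is $1-(1-e^{-h})/2$. Hence, for $f\ge0$,
$$\int(\bar U_uf)\,e^{-h\mathbf 1_I}d\mu\le\int f\Big(1-\frac{u(1-e^{-h})}2\mathbf 1_{I'}+\kappa\Big)d\mu .$$
Put $h'=h(1-2h)/2\in(0,\frac12)$. If $u\in[1-h,1]$, then $u(1-e^{-h})/2\ge h'$. The expression in parentheses is then at most
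$$(1+2\kappa)(1-h'\mathbf 1_{I'})\le e^{2\kappa}e^{-h'\mathbf 1_{I'}}.$$

Apply this bound in each of the $c$ variables. Then apply Jensen's inequality with the exponent $h'/h_{t+1}\le1$, and recall that $m_{t+1}=2m$. For all $u\in[1-h,1]$ we get
$$\int\big|U_u^{\otimes c}s\big|\,e^{-hN_t}d\mu^c\le e^{2\kappa c}\,\mathbb E_\pi e^{-h'N_{t+1}}\le\exp\big(2\kappa c-cmh(1-2h)\Phi_{t+1}\big). \tag{A.2.4}$$

**Extrapolation.** Consider
$$p(u)=\int\operatorname{sign}(s)\,\big(U_u^{\otimes c}s\big)\,e^{-hN_t}d\mu^c .$$
Each monomial of $s$ has even exponents, and $U_u$ fixes every factor whose exponent is at most $J$. Each remaining factor is mapped to a function that is affine in $u$. There are at most $\varepsilon_0c/(J+1)\le cmh^2$ such factors. So $p$ is a polynomial of degree $r\le cmh^2$.

Chebyshev's extremal inequality states that a polynomial of degree at most $r$, bounded by $1$ on $[-1,1]$, is at most $|T_r(y)|\le(2|y|)^r$ in absolute value at any real $y$ with $|y|\ge1$. Here $T_r$ is the Chebyshev polynomial. After rescaling the interval, this gives
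$$|p(0)|\le(4/h)^r\max_{u\in[1-h,1]}|p(u)| .$$
Now $p(0)=\exp(-cmh\Phi_t)$, and the maximum is bounded by (A.2.4). Taking logarithms and dividing by $cmh$ yields
$$\Phi_t\ge(1-2h)\Phi_{t+1}-2\cdot10^4h-h\log(4/h).$$
Since $(1-2h)\Phi_{t+1}\ge\min(\Phi_{t+1},1)-2h$, this proves the second part of (A.2.3). $\square$
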